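\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\title{Spectral Series Density Ratio Estimation:\\ Minimax Bounds for Arbitrary Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density ratio can be estimated by expanding it in the first $J$ empirical eigenfunctions of a kernel. In the error bound of Izbicki, Lee and Schafer (2014), learning these functions costs a factor $1/(\lambda_J\Delta_J^2)$, where $\lambda_J$ is the $J$th eigenvalue and $\Delta_J$ is the smallest of the first $J$ eigengaps. Later kernel methods avoid eigengaps, but their guarantees depend on the effective dimension, which can be much larger than $J$ when the data are high-dimensional. Here we give a corrected series estimator whose risk is at most of order $J/n_F+J/n_G+\lambda_{J+1}+(\log n_G)/n_G$, where $n_F$ and $n_G$ are the two sample sizes. The bound holds for every bounded kernel, every $J$ and all sample sizes, and its constants are explicit. We prove minimax lower bounds for the first three terms, and show that no estimator can remove the logarithm. We also show that a correction is necessary: in a problem with the Gaussian kernel, the original estimator and kernelized least-squares importance fitting have loss at least of order $n^{-2/3}$ under every tuning, while the corrected estimator has risk $O(1/n)$. The upper bound extends to likelihood estimation.
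\end{abstract}

\section{INTRODUCTION}

Many procedures for covariate shift, outlier detection and likelihood-free inference need an estimate of the ratio $\beta=dF/dG$, computed from $n_F$ draws from $F$ and $n_G$ draws from $G$. For high-dimensional data, \citet{ILS} proposed a series in the estimated eigenfunctions of a kernel operator. Suppose that $\beta$ has squared norm at most $c$ in the Reproducing Kernel Hilbert Space (RKHS) of the kernel, and that the leading eigenvalues $\lambda_j$ are simple. Their main theorem bounds the squared $L^2(G)$ error of the $J$-term series by
\begin{equation}\label{eq:old}
J\left[O_P\!\left(\frac1{n_F}\right)+O_P\!\left(\frac1{\lambda_J\Delta_J^2n_G}\right)\right]+c\,O(\lambda_J),
\qquad \Delta_J=\min_{j\le J}(\lambda_j-\lambda_{j+1}).
\end{equation}
For $n_F=n_G=n$ and regularly spaced eigenvalues $\lambda_j\asymp j^{-2\alpha}$, this gives the rate $n^{-2\alpha/(8\alpha+3)}$.

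Faster rates are known for other kernel estimators. These include \emph{KuLSIF}, a penalized least-squares estimator analyzed under an entropy condition \citep{KSS}; general regularization schemes, analyzed through source conditions \citep{Giz} and the regularized Christoffel function \citep{NZP}; and penalized Bregman divergence estimators, for which \citet{ZKP} and \citet{Gruber} obtain the exponents of kernel regression. More recent work treats unbounded ratios \citep{LFSG} and relative log-densities \citep{Bach}. To our knowledge, the best available bounds over an RKHS ball have the form
\begin{equation}\label{eq:eff}
c\,\eta+\frac{\N(\eta)}{n},\qquad \N(\eta)=\sum_j\frac{\lambda_j}{\lambda_j+\eta},
\end{equation}
up to constants, where $\eta$ is a regularization parameter and $n$ is large enough.

The bound (\ref{eq:eff}) has the right order when the eigenvalues decay regularly. However, the effective dimension $\N(\eta)$ also counts the total mass of the small eigenvalues. High-dimensional noise can spread a constant share of the trace over very many of them, and then (\ref{eq:eff}) is no better than $n^{-1/2}$, however simple the signal. A statistician who knew the eigenfunctions would pay only for the $J$ coefficients that are estimated.

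Here we show that one can nearly match this statistician without knowing the eigenfunctions. Let the kernel be bounded by one, and let $\beta\le B$; one can always take $B=\sqrt c$. We construct a series estimator whose expected error is at most
\begin{equation}\label{eq:new}
\frac{BJ}{n_F}+\frac{4B^2J}{n_G}+(1+\delta)\,c\,\lambda_{J+1}+\frac{8c\log(3n_G)}{\delta\,n_G}
\end{equation}
for every $J$ and every $\delta\in(0,1]$. Nothing is assumed about the eigenvalues or the eigenfunctions, and there is no sample size threshold. We complement (\ref{eq:new}) with lower bounds for all estimators. We also prove that neither the original series nor KuLSIF satisfies a bound of this form, so it could not have been obtained by a sharper analysis of either method.

The main new tool is an oracle inequality with leading constant one for estimating a density ratio in an \emph{arbitrary} linear space. It builds on an idea from regression, where the query point is added to the design and the risk is computed by exchangeability \citep{Vovk,AW,FW,MVZ}. A density ratio is never observed at the design points, so we add two points, the query and one observation from $F$, and need a different second moment calculation. Our bound on the approximation error is a version, with sharper constants, of Theorem 3.1 of \citet{RCR}. For related questions in regression, see \citet{DFH} on principal components and \citet{BM} on non-polynomial spectra.

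Section \ref{sec:ratio} defines the estimator and discusses noisy data. Section \ref{sec:lik} adapts it to likelihood functions. Section \ref{sec:theory} states the upper and lower bounds, which are proved in the Supplementary Material.

\section{CORRECTED SPECTRAL SERIES ESTIMATOR OF A DENSITY RATIO}
\label{sec:ratio}

Let $\x^F_1,\ldots,\x^F_{n_F}$ and $\x^G_1,\ldots,\x^G_{n_G}$ be independent $i.i.d.$~samples from distributions $F\ll G$ on $\mathcal X$, with $n_F\ge1$ and $n_G\ge2$. We write $\|\cdot\|$ for the norm of $L^2(G)$ and use the loss $L(\widehat\beta,\beta)=\|\widehat\beta-\beta\|^2$.

All kernels are measurable and positive semidefinite, with a separable RKHS. Fix a bounded kernel $K$, scaled so that $K(\x,\x)\le1$, and call its RKHS $\H$. The operator $h\mapsto\int K(\cdot,\y)h(\y)dG(\y)$ on $L^2(G)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\ldots\ge0$, padded with zeros if its rank is finite. For $\lambda_j>0$, let $\psi_j$ be corresponding orthonormal eigenfunctions, and put $\beta_j=\int\psi_j\,dF$.

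We split the sample from $G$ in two. From the first $m=\lceil n_G/2\rceil$ points we compute, as in \citet{ILS}, the $J$ leading eigenvectors $\widetilde\psi_j$ of the Gram matrix and their Nystr\"om extensions
\[
\widehat\psi_j(\x)\ \propto\ \sum_{k=1}^m\widetilde\psi_j(\x_k^G)K(\x,\x_k^G).
\]
Eigenvectors with eigenvalue zero are discarded, and ties are broken by any measurable rule. Let $\widehat V_J$ be the span of these functions.

Call the remaining $m'=\lfloor n_G/2\rfloor$ points $\z_1,\ldots,\z_{m'}$. For a finite-dimensional space of functions $V$ and points $\x,\y$, let $H$ be the orthogonal projection of $\mathbb R^{m'+2}$ onto
\[
\left\{\big(v(\z_1),\ldots,v(\z_{m'}),v(\x),v(\y)\big):v\in V\right\}.
\]
Define
\begin{equation}\label{eq:est}
W(\x,\y)=(m'+1)H_{m'+1,\,m'+2},\qquad \widehat\beta_V(\x)=\frac1{n_F}\sum_{k=1}^{n_F}W(\x,\x_k^F).
\end{equation}
Our estimator $\widehat\beta_J$ is $\widehat\beta_V$ with $V=\widehat V_J$. Taking its positive part can only reduce the loss.

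To see the connection with an ordinary series, suppose that $\widehat V_J$ has a basis $\{u_j\}$ that is orthonormal for the empirical distribution of the $\z_i$. With $\ell(\x,\y)=\sum_ju_j(\x)u_j(\y)/m'$, the Woodbury identity gives
\[
W(\x,\y)=\frac{(m'+1)\,\ell(\x,\y)}{\{1+\ell(\x,\x)\}\{1+\ell(\y,\y)\}-\ell(\x,\y)^2}.
\]
Up to the factor $(m'+1)/m'$, the numerator alone yields the orthogonal series estimator in the basis $\{u_j\}$. Thus we make two changes: the basis is orthonormalized again on fresh data, and points of high leverage are downweighted. Given the values of the $u_j$, one evaluation takes $O(n_FJ)$ operations.

\vspace{2mm}
\noindent\textbf{Model Selection.} The validation criterion of \citet{ILS} applies without change. Given independent validation samples of sizes $\widetilde n_F$ and $\widetilde n_G$, we clip each $\widehat\beta_J$ to $[0,B]$, where $B$ is an upper bound on $\beta$, and minimize
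\begin{equation}\label{eq:val}
\widehat L(h)=\frac1{\widetilde n_G}\sum_kh(\widetilde\x_k^G)^2-\frac2{\widetilde n_F}\sum_kh(\widetilde\x_k^F)
\end{equation}
over the clipped estimators with $1\le J\le n_G$. Only this step uses the value of $B$.

\vspace{2mm}
\noindent\textbf{Remarks.} For ratios outside $\H$ we will also use a \emph{tapered} estimator $\widehat\beta^{(\eta)}$, $\eta>0$, which needs no sample splitting. Take the whole sample from $G$ as the $\z_i$, so that $m'=n_G$. Then use (\ref{eq:est}) with $H=\mathbf K\{\mathbf K+(m'+2)\eta I\}^{-1}$, where $\mathbf K$ is the Gram matrix of $\z_1,\ldots,\z_{m'},\x,\y$.

\subsection{Application: Signals Observed in High-Dimensional Noise}

Let $K(\x,\y)=\exp(-|\x-\y|^2/4\epsilon)$ on $\mathbb R^d$. Suppose that a draw from $G$ is a signal with law $G_0$ plus independent noise $\mathbf w\sim N(0,\Gamma)$. Then
\begin{equation}\label{eq:noise}
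\lambda_j(G)\le\lambda_j(G_0)+\frac{\|\Gamma\|_{\op}}{2\epsilon}\qquad\text{for all }j.
\end{equation}
Indeed, each $h\in\H$ is Lipschitz with constant $\|h\|_\H/\sqrt{2\epsilon}$, and $Th=\E\,h(\cdot+\mathbf w)$ is a contraction of $\H$ because $K$ is translation invariant. The Gaussian Poincar\'e inequality gives
$\int h^2dG\le\int(Th)^2dG_0+\|\Gamma\|_{\op}\|h\|_\H^2/(2\epsilon)$,
and (\ref{eq:noise}) follows from the min-max principle.

For given $B$ and $c$, the noise therefore enters (\ref{eq:new}) only through its largest variance in a single direction. If the noise is isotropic and $\epsilon\asymp\tr\Gamma$, it adds $O(c/d)$ to the bound.

\section{EXTENSION: CORRECTED ESTIMATOR OF A LIKELIHOOD FUNCTION}
\label{sec:lik}

Let $\pi$ be a prior for a parameter $\theta$, and let $G$, with density $g$, be the marginal law of the data. \citet{ILS} write the likelihood as $\L(\x;\theta)=f(\x|\theta)/g(\x)$. This is the density of the joint law of $(\x,\theta)$ with respect to $G\times\pi$. With a simulator we can draw $n_F$ pairs from the joint law and, independently, $n_G$ pairs from $G\times\pi$.

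From the first $m$ pairs of the second sample we compute a space $\widehat V_J^{\x}$ with a kernel $K_\x$, and a space $\widehat V_I^\theta$ with a kernel $K_\theta$. Both kernels are bounded by one. We define $\widehat\L_{I,J}$ by (\ref{eq:est}), with $V=\widehat V_J^\x\otimes\widehat V_I^\theta$ and the remaining $m'$ pairs as the $\z_i$.

\section{THEORY}
\label{sec:theory}

We use two assumptions, both understood up to $G$-null sets.

\begin{Assumption}\label{a:B}
$\beta\le B$.
\end{Assumption}

\begin{Assumption}\label{a:H}
$\beta\in\H$ and $\|\beta\|_\H^2\le c$.
\end{Assumption}

Assumption \ref{a:H} is the smoothness assumption behind (\ref{eq:old}). It implies Assumption \ref{a:B} with $B=\sqrt c$; we keep $B$ separate because it may be much smaller. Throughout, let
\[
s=\frac B{n_F}+\frac{4B^2}{n_G}.
\]
Our main result is the following.

\begin{thm}\label{thm:main}
Under Assumptions \ref{a:B} and \ref{a:H}, for every $J\ge0$ and $\delta\in(0,1]$,
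\[
\E\,L(\widehat\beta_J,\beta)\le sJ+c\,\Lambda_J,\qquad\text{where}\quad
\Lambda_J=(1+\delta)\lambda_{J+1}+\frac{8\log(3n_G)}{\delta\,n_G}.
\]
\end{thm}

The term $sJ$ is the cost of the coefficients, and $c\Lambda_J$ is the cost of working in $\widehat V_J$. If the $\psi_j$ were known, the usual series estimator would have the bound $BJ/n_F+c\lambda_{J+1}$. Theorem \ref{thm:main} recovers this bound, including its constants, as $n_G\to\infty$. Taking $J=\#\{j:\lambda_j>\eta\}\le2\N(\eta)$ recovers the order of (\ref{eq:eff}), up to the logarithmic remainder.

The next theorem does not need Assumption \ref{a:H}.

\begin{thm}\label{thm:general}
Let Assumption \ref{a:B} hold.

(a) Suppose that $k=0$ or $\lambda_k\ge3\lambda_{J+1}+6\log(6n_G^2)/n_G$. Then, for every $\delta\in(0,1]$,
\[
\E\,L(\widehat\beta_J,\beta)\le sJ+(1+\delta)\Big\|\beta-\sum_{j\le k}\beta_j\psi_j\Big\|^2+\frac{26}{\delta\,n_G}\sum_{j\le k}\frac{\beta_j^2}{\lambda_j}.
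\]

(b) For every $\eta>0$,
\[
\E\,L(\widehat\beta^{(\eta)},\beta)\le s\,\N(\eta)+\inf_{h\in\H}\left\{\|h-\beta\|^2+\eta\|h\|_\H^2\right\}.
\]
\end{thm}

For example, let $n=\min(n_F,n_G)$ and $\lambda_j=O(j^{-2\alpha})$ with $\alpha>1/2$. Suppose that $\beta=\sum_j\beta_j\psi_j$ is bounded and $\sum_j\beta_j^2\lambda_j^{-r}<\infty$ for some $r>0$. If $r\ge1$, part (a) with the largest admissible $k$ gives $O\{J/n+(J^{-2\alpha}+n^{-1}\log n)^r\}$. If $r<1$, the infimum in part (b) is $\sum_j\eta\beta_j^2/(\lambda_j+\eta)=O(\eta^r)$, and $\N(\eta)=O(\eta^{-1/(2\alpha)})$. Choosing $J\asymp n^{1/(2\alpha r+1)}$ or $\eta\asymp n^{-2\alpha/(2\alpha r+1)}$, we obtain the rate
\[
O\!\left(n^{-\frac{2\alpha r}{2\alpha r+1}}\right)\qquad\text{for every }r>0,
\]
with no condition on the eigenfunctions. At $r=1$, the exponent $2\alpha/(8\alpha+3)$ from (\ref{eq:old}) becomes $2\alpha/(2\alpha+1)$. For $r\ge1$ these are the exponents that \citet{ZKP} and \citet{Gruber} obtain for other estimators. The gain over (\ref{eq:eff}) appears for irregular spectra, as Theorem \ref{thm:sep} below shows.

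We now turn to lower bounds. In them, the estimator may depend on the kernel and on all the parameters of the class.

\begin{thm}\label{thm:lower}
(a) Let $B\ge2$ and $c\ge B^2$. Let $\mu_2\ge\mu_3\ge\ldots\ge0$ satisfy $c\mu_2\ge s$ and $j\mu_{j+1}\le1/(2B)$ for all $j\geq 1$, and put $R^*=\min_{J\ge1}\{sJ+c\mu_{J+1}\}$. There is a kernel bounded by one such that every estimator has
\[
\E\,L(\widehat\beta,\beta)\ge2^{-13}\min\{B,R^*\}
\]
for some $(F,G)$ satisfying Assumptions \ref{a:B} and \ref{a:H} and $\lambda_j\le\mu_j$ for all $j\ge2$.

(b) Let $n_G\ge25$ and $0<\tau\le1/16$, and let $n_F$ be arbitrary. There is a kernel bounded by one such that every estimator has
\[
\E\,L(\widehat\beta,\beta)\ge\frac{\sqrt\tau}{64}\,\frac{\log n_G}{n_G}
\]
for some $(F,G)$ with $\beta\le2$, $\|\beta\|_\H^2\le16$ and $\lambda_3\le\tau(\log n_G)/n_G$.
\end{thm}

Every kernel bounded by one has $j\lambda_{j+1}\le1$, so the upper condition on $\mu$ restricts its scale and not its shape. The zero estimator has loss at most $B$. Hence, whenever $R^*\ge c\log(3n_G)/n_G$, Theorems \ref{thm:main} and \ref{thm:lower}(a) determine the minimax risk, for the least favorable kernel, up to a universal constant. This includes its dependence on $B$, $c$, $n_F$, $n_G$ and the whole sequence $\mu$.

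Part (b) concerns the remainder. Taking $J=2$, $n_F=n_G$ and $\tau$ small shows that, for any constant $C$, no estimator satisfies a uniform bound of the form $C(sJ+c\lambda_{J+1})+o(n_G^{-1}\log n_G)$.

Next we compare with two existing estimators. The first is the series of \citet{ILS}, with its basis computed from the whole sample from $G$. We allow it arbitrary weights $w_j\ge0$, which covers every truncation point:
\begin{equation}\label{eq:orig}
\sum_jw_j\Big\{\frac1{n_F}\sum_k\widehat\psi_j(\x_k^F)\Big\}\widehat\psi_j .
\end{equation}
The second is KuLSIF, which for $\eta>0$ minimizes over $h\in\H$
\begin{equation}\label{eq:kulsif}
\frac1{2n_G}\sum_kh(\x_k^G)^2-\frac1{n_F}\sum_kh(\x_k^F)+\frac\eta2\|h\|_\H^2.
\end{equation}

\begin{thm}\label{thm:sep}
Let $n_F=n_G=n$, and let $K(\x,\y)=\exp(-|\x-\y|^2)$ on $\mathbb R^{n^3+1}$. There are pairs $(F_n,G_n)$ with $\beta\le2$ and $\|\beta\|_\H^2\le4$ such that:

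(a) $\E\,L(\widehat\beta_2,\beta)\le140/n$ for all large $n$;

(b) with probability tending to one, all the estimators (\ref{eq:orig}) and (\ref{eq:kulsif}), and their positive parts, simultaneously have loss at least $n^{-2/3}/512$;

(c) $\inf_{\eta>0}\{\eta+\N(\eta)/n\}$ is at least of order $n^{-1/2}$.
\end{thm}

The mechanism is that high-dimensional noise makes the diagonal of the Gram matrix large relative to the other entries, an effect studied by \citet{ElK}. If the noise level varies with the signal, the Nystr\"om extensions are orthogonal on the training points but not under $G$. The resulting bias in the coefficients is removed by orthonormalizing on fresh data.

Finally, two further bounds follow from the same arguments. Put $\widetilde s=B/\widetilde n_F+B^2/\widetilde n_G$. Under Assumption \ref{a:B}, the estimator $\widehat\beta_{\rm val}$ selected by (\ref{eq:val}) satisfies
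\begin{equation}\label{eq:adapt}
\E\,L(\widehat\beta_{\rm val},\beta)\le2\min_{J\ge1}\E\,L(\widehat\beta_J,\beta)+16\,\widetilde s\log n_G .
\end{equation}
For the likelihood, suppose that $\L\le B$, and that $c_\x=\int\|\L(\cdot\,;\theta)\|^2_{\H_{K_\x}}d\pi(\theta)$ and $c_\theta=\int\|\L(\x;\cdot)\|^2_{\H_{K_\theta}}dG(\x)$ are finite. Then
\begin{equation}\label{eq:lik}
\E\iint(\widehat\L_{I,J}-\L)^2\,dG\,d\pi\le sIJ+c_\x\Lambda_J^\x+c_\theta\Lambda_I^\theta,
\end{equation}
where $\Lambda_J^\x$ and $\Lambda_I^\theta$ are defined as in Theorem \ref{thm:main} from the eigenvalues of the two kernels.

\section{CONCLUSION}

After a correction, a spectral series pays $O(1/n_F+1/n_G)$ per coefficient, plus one unavoidable term of order $(\log n_G)/n_G$ for not knowing its basis. Neither eigengaps nor the effective dimension enter this bound. We have not determined the best constant in the term $B^2J/n_G$, or the exact minimax risk for each spectrum in the nearly parametric range where the logarithmic term dominates.

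\section*{Supplementary Material}

\noindent\textbf{Corrected Density Ratio Estimator}
\vspace{2mm}

We bound the sample error first and the approximation error second. To treat $\widehat\beta_V$ and $\widehat\beta^{(\eta)}$ together, let $\widetilde K$ be any kernel, not necessarily bounded, with RKHS $\widetilde\H$ and feature map $\phi(\x)=\widetilde K(\x,\cdot)$. Assumption \ref{a:B} is in force.

Extend $\z_1,\ldots,\z_{m'}$ to an infinite $i.i.d.$~sequence from $G$, and put $N=m'+2$. Let $\mathbf K_k$ be the Gram matrix of $\z_1,\ldots,\z_k$ under $\widetilde K$. Define
\[
H^{(k)}=\mathbf K_k(\mathbf K_k+I)^{-1},\qquad b_i=\beta(\z_i),\qquad e_k=\frac1k\E\big[b^\top H^{(k)}b\big],\qquad d_k=\E\big[b_1^2H_{11}^{(k)}\big],
\]
where $b=(b_1,\ldots,b_k)^\top$. Let $\widehat\beta$ be the estimator (\ref{eq:est}) in which $H$ is $H^{(N)}$ evaluated at $\z_{N-1}=\x$ and $\z_N=\y$. Its mean given $\z_1,\ldots,\z_{m'}$ is
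\[
\bar\beta(\x)=\int W(\x,\y)\beta(\y)\,dG(\y).
\]
All these functions are bounded, since $|W|\le N-1$. We use three elementary facts:
\begin{gather}
(k-1)\,\E\big[b_1b_2H_{12}^{(k)}\big]=e_k-d_k,\label{eq:f1}\\
\sum_{j\ne i}\big(H^{(k)}_{ij}\big)^2\le H^{(k)}_{ii}\big(1-H^{(k)}_{ii}\big),\label{eq:f2}\\
b^\top\mathbf K_k(\mathbf K_k+tI)^{-1}b=\max_{h\in\widetilde\H}\Big\{\sum_{i\le k}\big(2b_ih(\z_i)-h(\z_i)^2\big)-t\|h\|^2_{\widetilde\H}\Big\},\qquad t>0.\label{eq:f3}
\end{gather}
The first is exchangeability. The second holds because $0\preceq H^{(k)}\prec I$, so that $(H^{(k)})^2\preceq H^{(k)}$. The third is the optimal value of a ridge regression.

\begin{Lemma}\label{lem:e}
$e_{N+1}\le\frac{N+1}Ne_N$, and $\|\beta\|^2-e_N\le\|h-\beta\|^2+\|h\|_{\widetilde\H}^2/N$ for every $h\in\widetilde\H$.
\end{Lemma}

\begin{proof}
For the second claim we may assume that $h\in L^2(G)$. Insert $h$ in (\ref{eq:f3}) with $k=N$ and $t=1$, and take expectations.

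For the first claim, write $q_i=2b_ih(\z_i)-h(\z_i)^2$. Then
\[
N\Big\{\sum_{i\le N+1}q_i-\|h\|_{\widetilde\H}^2\Big\}=\sum_{l=1}^{N+1}\Big\{\sum_{i\le N+1,\,i\ne l}q_i-\frac N{N+1}\|h\|_{\widetilde\H}^2\Big\}.
\]
We have $u/(u+t)\le t^{-1}u/(u+1)$ for $u\ge0$ and $0<t\le1$. By (\ref{eq:f3}), the maximum over $h$ of each brace on the right therefore has expectation at most $\frac{N+1}N\cdot Ne_N$. Hence $N(N+1)e_{N+1}\le(N+1)^2e_N$.
\end{proof}

The next lemma is the key step.

\begin{Lemma}\label{lem:key}
$\E\int\bar\beta\beta\,dG=e_N-d_N$ and $\E\|\bar\beta\|^2\le e_N$.
\end{Lemma}

\begin{proof}
The first expectation equals $(N-1)\E[b_{N-1}b_NH^{(N)}_{N-1,N}]$, which is $e_N-d_N$ by (\ref{eq:f1}).

For the second, define
\[
A=I+\sum_{i=1}^{N-1}\phi(\z_i)\otimes\phi(\z_i),\qquad a(\y,\y')=\langle\phi(\y),A^{-1}\phi(\y')\rangle,\qquad
v=\int\frac{\beta(\y)A^{-1/2}\phi(\y)}{1+a(\y,\y)}\,dG(\y),
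\]
with inner products in $\widetilde\H$. The integrand has norm at most $B/2$. By the Sherman--Morrison formula,
\[
H^{(N)}_{N-1,N}=\big\langle\phi(\z_{N-1}),\{A+\phi(\z_N)\otimes\phi(\z_N)\}^{-1}\phi(\z_N)\big\rangle=\frac{a(\z_{N-1},\z_N)}{1+a(\z_N,\z_N)}.
\]
Thus $\bar\beta(\z_{N-1})=(N-1)\langle A^{-1/2}\phi(\z_{N-1}),v\rangle$. Both $A$ and $v$ are symmetric functions of $\z_1,\ldots,\z_{N-1}$, so
\begin{equation}\label{eq:sym}
\E\|\bar\beta\|^2=\E\,\bar\beta(\z_{N-1})^2=(N-1)\,\E\sum_{i=1}^{N-1}\langle A^{-1/2}\phi(\z_i),v\rangle^2\le(N-1)\,\E\|v\|_{\widetilde\H}^2 .
\end{equation}
Write $a_{ij}=a(\z_i,\z_j)$. Expanding the squared norm as a double integral gives
\[
\E\|v\|_{\widetilde\H}^2=\E\left[b_Nb_{N+1}\frac{a_{N,N+1}}{(1+a_{N,N})(1+a_{N+1,N+1})}\right].
\]

For the rest of the proof let $H=H^{(N+1)}$. By the Schur complement formula, the last $2\times2$ block of $I-H=(\mathbf K_{N+1}+I)^{-1}$ is the inverse of $I+(a_{ij})_{i,j\in\{N,N+1\}}$. If $D$ is the determinant of the latter matrix, then
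\[
H_{N,N+1}=\frac{a_{N,N+1}}D,\qquad 1-H_{N,N}=\frac{1+a_{N+1,N+1}}D,\qquad 1-H_{N+1,N+1}=\frac{1+a_{N,N}}D.
\]
We substitute these identities and relabel $N,N+1$ as $1,2$, which gives
\[
\E\|v\|_{\widetilde\H}^2=\E\big[b_1b_2H_{12}(1-\rho^2)\big],\qquad \rho=\frac{H_{12}}{\sqrt{(1-H_{11})(1-H_{22})}}.
\]
Since $I-H\succ0$, we have $|\rho|\le1$, and so
\[
-b_1b_2H_{12}\rho^2\le b_1b_2|H_{12}\rho|\le\frac12\left(\frac{b_1^2H_{12}^2}{1-H_{11}}+\frac{b_2^2H_{12}^2}{1-H_{22}}\right).
\]
By exchangeability and (\ref{eq:f2}), the expectation of the right side is
\[
\frac1N\,\E\Big[\frac{b_1^2}{1-H_{11}}\sum_{j\ne1}H_{1j}^2\Big]\le\frac{d_{N+1}}N .
\]
By (\ref{eq:f1}), $\E[b_1b_2H_{12}]=(e_{N+1}-d_{N+1})/N$. The terms $d_{N+1}$ cancel, and $\E\|v\|^2_{\widetilde\H}\le e_{N+1}/N$. Now (\ref{eq:sym}) and Lemma \ref{lem:e} give $\E\|\bar\beta\|^2\le(1-N^{-2})e_N\le e_N$.
\end{proof}

\begin{Lemma}\label{lem:F}
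$\E\|\widehat\beta-\bar\beta\|^2\le(B/n_F)\,\E\tr H^{(N)}$.
\end{Lemma}

\begin{proof}
Given $\z_1,\ldots,\z_{m'}$, the estimator is an average of $n_F$ independent functions with mean $\bar\beta$. Using $dF\le B\,dG$, exchangeability and $\tr (H^{(N)})^2\le\tr H^{(N)}$,
\[
\E\|\widehat\beta-\bar\beta\|^2\le\frac{B(N-1)^2}{n_F}\,\E\big(H_{12}^{(N)}\big)^2\le\frac{B(N-1)}{n_FN}\,\E\tr H^{(N)}.\qedhere
\]
\end{proof}

These lemmas combine into the oracle inequality.

\begin{thm}\label{thm:oracle}
Under Assumption \ref{a:B},
\begin{equation}\label{eq:or1}
\E\,L(\widehat\beta,\beta)\le\inf_{h\in\widetilde\H}\Big\{\|h-\beta\|^2+\frac{\|h\|^2_{\widetilde\H}}N\Big\}+\Big(\frac B{n_F}+\frac{2B^2}N\Big)\E\tr H^{(N)}.
\end{equation}
Moreover, for every fixed finite-dimensional space $V$ of measurable functions,
\begin{equation}\label{eq:or2}
\E\,L(\widehat\beta_V,\beta)\le\inf_{h\in V}\|h-\beta\|^2+\Big(\frac B{n_F}+\frac{2B^2}{m'+2}\Big)\dim V .
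\end{equation}
\end{thm}

\begin{proof}
We have $\E\,L(\widehat\beta,\beta)=\E\|\widehat\beta-\bar\beta\|^2+\E\|\bar\beta-\beta\|^2$. By Lemma \ref{lem:key}, the second term is at most $\|\beta\|^2-e_N+2d_N$. Also, $d_N\le B^2\,\E\tr H^{(N)}/N$. Lemmas \ref{lem:e} and \ref{lem:F} now give (\ref{eq:or1}).

For (\ref{eq:or2}), take a basis $\{v_j\}$ of $V$ and apply (\ref{eq:or1}) with $\widetilde K(\x,\y)=t\sum_jv_j(\x)v_j(\y)$. Then $\tr H^{(N)}\le\dim V$. As $t\to\infty$, we have $\|h\|_{\widetilde\H}\to0$ for each $h\in V$. For every configuration of points, $H^{(N)}$ converges to the projection used in (\ref{eq:est}). Fatou's lemma completes the proof.
\end{proof}

We turn to the approximation error. Write $k_\x=K(\x,\cdot)$, and define operators on $\H$ by
\[
\Sigma=\int k_\x\otimes k_\x\,dG(\x),\qquad\widehat\Sigma=\frac1m\sum_{i=1}^mk_{\x_i^G}\otimes k_{\x_i^G}.
\]
We recall some standard facts. We have $\|h\|^2=\langle h,\Sigma h\rangle_\H$ and $\tr\Sigma\le1$. The positive eigenvalues of $\Sigma$ are the positive $\lambda_j$, with $\H$-orthonormal eigenfunctions $\sqrt{\lambda_j}\psi_j$. The $\widehat\psi_j$ are leading eigenfunctions of $\widehat\Sigma$, whose eigenvalues we call $\widehat\lambda_j$.

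Let $Q$ be the orthogonal projection in $\H$ onto $\widehat V_J^\perp$. It commutes with $\widehat\Sigma$, and $\|\widehat\Sigma Q\|_{\op}=\widehat\lambda_{J+1}$. Since $h-Qh\in\widehat V_J$,
\begin{equation}\label{eq:dist}
\inf_{v\in\widehat V_J}\|v-h\|^2\le\|Q\Sigma Q\|_{\op}\|Qh\|_\H^2\qquad\text{for all }h\in\H .
\end{equation}

\begin{Lemma}\label{lem:mgf}
For $|t|\le1$, let $D_t=m\{t\widehat\Sigma-(e^t-1)\Sigma\}$ and $Z_t=\sup_{\|h\|_\H\le1}\langle h,D_th\rangle_\H$. Then $\E e^{Z_t}\le3m$.
\end{Lemma}

\begin{proof}
We follow the method of \citet{HKZ}. Suppose first that $\dim\H<\infty$. We use Corollary 3.3 of \citet{Tropp}: for a fixed self-adjoint matrix $A$ and a random self-adjoint matrix $X$,
\[
\E\tr\exp(A+X)\le\tr\exp(A+\log\E e^X).
\]
For $\x\sim G$, the operator $R=k_\x\otimes k_\x$ satisfies $0\preceq R\preceq I$. Hence $\E e^{tR}\preceq I+(e^t-1)\Sigma$, and $\log\E e^{tR}\preceq(e^t-1)\Sigma$. Applying the inequality once for each observation gives $\E\tr e^{D_t}\le\tr I$. The function $\varphi(u)=e^u-1-u$ is nonnegative and vanishes at zero, so
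\[
\E\varphi(Z_t)\le\E\tr\varphi(D_t)\le-\tr\E D_t=m\varphi(t)\tr\Sigma\le(e-2)m .
\]
Since $e^u\le2\varphi(u)+2\log2$, we get $\E e^{Z_t}\le2(e-2)m+2\log2\le3m$.

In general, apply this argument to the projections of $k_\x$ onto increasing finite-dimensional subspaces with dense union, and use monotone convergence.
\end{proof}

\begin{Lemma}\label{lem:Q}
For $0<t\le1$,
\begin{equation}\label{eq:Q}
t\widehat\lambda_{J+1}\le(e^t-1)\lambda_{J+1}+\frac{Z_t}m,\qquad
\|Q\Sigma Q\|_{\op}\le e^t\lambda_{J+1}+\frac{Z_t+Z_{-t}}{m(1-e^{-t})}.
\end{equation}
Consequently, $\E\|Q\Sigma Q\|_{\op}\le\Lambda_J$.
\end{Lemma}

\begin{proof}
The definition of $Z_{\pm t}$ gives
\[
t\widehat\Sigma\preceq(e^t-1)\Sigma+\frac{Z_t}mI,\qquad(1-e^{-t})\Sigma\preceq t\widehat\Sigma+\frac{Z_{-t}}mI .
\]
The first relation and the min-max principle give the first bound in (\ref{eq:Q}). For the second bound, multiply the second relation by $Q$ on both sides and insert the first bound. Finally, take $e^t=1+\delta$. Then $(1-e^{-t})^{-1}\le2/\delta$, and $\E Z_{\pm t}\le\log(3m)$ by Lemma \ref{lem:mgf} and Jensen's inequality. The last claim follows because $n_G/2\le m\le n_G$.
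\end{proof}

\begin{Lemma}\label{lem:top}
Let $k\ge1$ be as in Theorem \ref{thm:general}(a), $h=\sum_{j\le k}\beta_j\psi_j$ and $c_k=\sum_{j\le k}\beta_j^2/\lambda_j$. Then
\[
\E\inf_{v\in\widehat V_J}\|v-h\|^2\le13c_k/n_G.
\]
\end{Lemma}

\begin{proof}
Take $t=\log2$, and let $\Omega$ be the event that $\max(Z_t,Z_{-t})\le\log(6m^2)$. By Lemma \ref{lem:mgf} and Markov's inequality, $\P(\Omega^c)\le1/m$. The condition on $k$ implies $\lambda_{J+1}+\log(6m^2)/m\le\lambda_k/3$. On $\Omega$, (\ref{eq:Q}) therefore gives $\widehat\lambda_{J+1}\le\lambda_k/2$ and $\|Q\Sigma Q\|_{\op}\le4\lambda_k/3$.

We now use the classical series solution of a Sylvester equation. Put $h_l=\sum_{j\le k}\lambda_j^{-l}\beta_j\psi_j$. Since $\Sigma h_{l+1}=h_l$,
\[
Qh_l=Q(\Sigma-\widehat\Sigma)h_{l+1}+\widehat\Sigma Qh_{l+1}.
\]
We iterate this identity and note that $(\lambda_k/2)^l\|h_l\|_\H\to0$. On $\Omega$ this yields
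\[
\|Qh\|_\H\le\sum_{l\ge0}(\lambda_k/2)^l\,\|(\Sigma-\widehat\Sigma)h_{l+1}\|_\H .
\]
The element $\widehat\Sigma h_{l+1}$ is an average of the independent terms $h_{l+1}(\x_i^G)k_{\x_i^G}$, so
\[
\E\|(\Sigma-\widehat\Sigma)h_{l+1}\|_\H^2\le\|h_{l+1}\|^2/m\le c_k\lambda_k^{-2l-1}/m.
\]
Minkowski's inequality gives $\E[\|Qh\|_\H^2\mathbf 1_\Omega]\le4c_k/(m\lambda_k)$. By (\ref{eq:dist}), the event $\Omega$ contributes at most $16c_k/(3m)$ to the expectation. On $\Omega^c$ take $v=0$; this contributes at most $\|h\|^2/m\le c_k/m$. The sum is at most $13c_k/n_G$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:general}]
Condition on the first half of the sample from $G$, and apply (\ref{eq:or2}). Since $m'+2\ge n_G/2$,
\[
\E\,L(\widehat\beta_J,\beta)\le sJ+\E\inf_{v\in\widehat V_J}\|v-\beta\|^2 .
\]
Theorem \ref{thm:main} follows from (\ref{eq:dist}) with $h=\beta$ and Lemma \ref{lem:Q}. Theorem \ref{thm:general}(a) follows from Lemma \ref{lem:top} and $\|v-\beta\|^2\le(1+\delta)\|h-\beta\|^2+(2/\delta)\|v-h\|^2$. If $k=0$, take $v=0$.

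For Theorem \ref{thm:general}(b), apply (\ref{eq:or1}) with $N=n_G+2$ and $\widetilde K=K/(N\eta)$. Then $\|h\|^2_{\widetilde\H}/N=\eta\|h\|_\H^2$. Moreover, $\tr H^{(N)}=\tr\chi(\widehat\Sigma_N)$, where $\chi(u)=u/(u+\eta)$ and $\widehat\Sigma_N$ is the empirical version of $\Sigma$ based on $N$ points. As $\chi$ is concave, two applications of Jensen's inequality give $\E\langle f,\chi(\widehat\Sigma_N)f\rangle_\H\le\chi(\langle f,\Sigma f\rangle_\H)$ for every unit vector $f$. Summing over an eigenbasis of $\Sigma$ gives $\E\tr H^{(N)}\le\N(\eta)$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:adapt})]
This is the usual hold-out argument. Condition on the training data. Let $h_J$ be the clipped estimators, $L_J=L(h_J,\beta)\le L(\widehat\beta_J,\beta)$, and $\Xi_J=\widehat L(h_J)-\widehat L(\beta)-L_J$. Then $\Xi_J$ is a sum of independent centered terms, each bounded by $4\widetilde s$ in absolute value, with total variance at most $4\widetilde sL_J$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\E\exp\{(-\Xi_J-L_J/2)/(8\widetilde s)\}\le1$. Hence $U=\max_{J\le n_G}(-\Xi_J-L_J/2)$ has $\E U\le8\widetilde s\log n_G$. The selected index $\widehat J$ satisfies $L_{\widehat J}/2\le L_J+\Xi_J+U$ for each $J\le n_G$. Take expectations, and note that $\widehat\beta_J=\widehat\beta_{n_G}$ for $J>n_G$.
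\end{proof}

\vspace{2mm}
\noindent\textbf{Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $J\ge1$ be the largest integer with $sJ\le c\mu_{J+1}$. Then $R^*\le s(J+1)+c\mu_{J+2}\le4sJ$. Define $\xi>0$ by $\xi^2=\min\{1,sJ/B\}/32$. Put $\iota=0$ if $B/n_F\ge B^2/n_G$, and $\iota=1$ otherwise.

On $\mathcal X=\{0,\pm1,\ldots,\pm J\}$ define, for $\omega\in\{-1,1\}^J$,
\begin{align*}
G_\omega(\pm j)&=\frac{1\mp\iota\xi\omega_j}{2BJ},& G_\omega(0)&=1-\frac1B,\\
\beta_\omega(\pm j)&=\frac B2(1\pm\xi\omega_j),& \beta_\omega(0)&=\frac{1+\iota\xi^2}{2(1-1/B)}.
\end{align*}
Then $F_\omega=\beta_\omega G_\omega$ is a probability distribution, and $\beta_\omega\le B$. Write $\beta_\omega=g_0+(B\xi/2)\sum_j\omega_jg_j$, where $g_j=\mathbf 1_{\{j\}}-\mathbf 1_{\{-j\}}$ for $j\geq1$ and $g_0$ does not depend on $\omega$. Take
\[
K(x,y)=\frac2c\,g_0(x)g_0(y)+BJ\mu_{J+1}\sum_{j=1}^Jg_j(x)g_j(y).
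\]
The conditions $c\ge B^2\ge4$ and $BJ\mu_{J+1}\le1/2$ give $K(x,x)\le1$. Also, $\|\beta_\omega\|_\H^2\le c/2+B\xi^2/(4\mu_{J+1})\le c$. In $L^2(G_\omega)$, the functions $g_1,\ldots,g_J$ are orthogonal with squared norm $1/(BJ)$. The second part of $K$ therefore has $J$ positive eigenvalues, all equal to $\mu_{J+1}$. The first part has rank one, so $\lambda_j\le\mu_{J+1}\le\mu_j$ for $2\le j\le J+1$, and $\lambda_j=0$ for $j>J+1$. Thus all the pairs lie in the class.

If $\iota=0$, only $F_\omega$ depends on $\omega$, each set $\{\pm j\}$ has $F_\omega$-mass $1/(2J)$, and $s\le5B/n_F$. If $\iota=1$, only $G_\omega$ depends on $\omega$, each such set has $G_\omega$-mass $1/(BJ)$, and $s\le5B^2/n_G$. We have $\xi\log\frac{1+\xi}{1-\xi}\le3\xi^2$. When one coordinate of $\omega$ is changed, the Kullback--Leibler divergence between the laws of the data is thus at most $3n_F\xi^2/(2J)$ in the first case and $3n_G\xi^2/(BJ)$ in the second. In each case it is at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality.

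Under this condition, Assouad's lemma \citep[Theorem 2.12]{Tsy} states that every estimator of $\omega$ has at least $J/4$ wrong coordinates in expectation, for some $\omega$. Estimate $\omega_j$ by the sign of $\widehat\beta(j)-B/2$. Each wrong coordinate contributes at least $(B\xi/2)^2/(4BJ)$ to the loss. The risk is therefore at least $B\xi^2/64=2^{-11}\min\{B,sJ\}\ge2^{-13}\min\{B,R^*\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
We hide one heavy atom among many light ones. Write $n=n_G$, $M=\lceil n/(\tau\log n)\rceil$ and $p=\sqrt\tau\,(\log n)/(2n)$. Then $p\le1/2$, $pM\ge2$ and $np^2M\le\frac12\log n$.

On $\{1,\ldots,M\}$, let $K(x,y)=\frac12+\frac12\mathbf 1(x=y)$ and let $F$ be uniform. Let $G_a$ be the mixture of $F$, with weight $1-p$, and the point mass at $a$, with weight $p$. The ratio $dF/dG_a$ equals $1/(1-p)\in[1,2]$ away from $a$, and is at most $1/2$ at $a$. It has the form $\gamma-\gamma'\mathbf 1_{\{a\}}$ with $\gamma,\gamma'\in[0,2]$, so its squared RKHS norm is at most $2\gamma^2+2\gamma'^2\le16$. The kernel operator is the sum of a rank-one operator and a diagonal operator with entries $G_a(x)/2$. Hence $\lambda_3\le1/(2M)\le\tau(\log n)/n$.

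Given an estimator, let $S=\{x:\widehat\beta(x)<3/4\}$ and $E_a=\{a\in S,\ |S|\le1+2pM\}$. Outside $E_a$, the loss under $G_a$ is at least $p/16$. Indeed, the error is at least $1/4$ either at $a$, or at $2pM$ or more other points, each of mass at least $1/(2M)$.

Let $\P_a$ be the law of the data under $(F,G_a)$, and $\P_0$ its law under $(F,F)$. Since $\sum_a\mathbf 1_{E_a}\le1+2pM\le3pM$, some $a$ has $\P_0(E_a)\le3p$. Furthermore, $\E_0(d\P_a/d\P_0)^2=\{1+p^2(M-1)\}^n\le\sqrt n$. By the Cauchy--Schwarz inequality and $n\ge25$,
\[
\P_a(E_a)^2\le3p\sqrt n\le\frac{3\log n}{8\sqrt n}\le\frac14 .
\]
The risk under $G_a$ is therefore at least $p/32$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Put $d=n^3$, $\mu=n^{-2/3}/4$ and $\nu=3/4-\mu$. Note that $1/(n\mu)=8\sqrt\mu$. Let $\mathbf e_0,\ldots,\mathbf e_d$ be the standard basis of $\mathbb R^{d+1}$. The \emph{cloud} consists of the points $\x_u=a\mathbf e_0+a'\mathbf e_u$, $1\le u\le d$, where $e^{2a^2}=1+4\mu$ and $e^{-2a'^2}=1/4+\mu$. Thus $K(\mathbf 0,\x_u)=1/2$, and $K(\x_u,\x_{u'})=1/4+\mu$ for $u\ne u'$. On the origin and the cloud, the kernel has the feature map
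\begin{equation}\label{eq:feat}
\mathbf 0\mapsto(1,0,\mathbf 0),\qquad\x_u\mapsto(1/2,\sqrt\mu,\sqrt\nu\,\mathbf e_u).
\end{equation}
Let $G$ put mass $1/2$ at the origin and spread the rest uniformly over the cloud. Let $\beta$ equal $b_0=\gamma$ at the origin and $b_1=\gamma(1/2+\sqrt\mu)$ on the cloud, where $\gamma=(3/4+\sqrt\mu/2)^{-1}$, so that $\int\beta\,dG=1$. Then $\gamma\le4/3$, $\gamma\to4/3$ and $\beta\le2$. By (\ref{eq:feat}), $\beta$ has a version in $\H$ with $\|\beta\|_\H^2\le2\gamma^2\le4$.

We will use the matrix
\[
T(p,\kappa)=\begin{pmatrix}p&q/2\\ p/2&q(1/4+\mu)+\kappa\end{pmatrix},\qquad q=1-p .
\]
If $p\to1/2$ and $\kappa=o(\mu)$, its trace tends to $5/8$ and its determinant is $p(q\mu+\kappa)\sim\mu/4$. Its eigenvalues then satisfy $t_1\to5/8$ and $t_2\sim2\mu/5$.

\emph{Parts (a) and (c).} On functions that are constant on the cloud, the kernel operator acts as $T(1/2,\nu/(2d))$. Its other $d-1$ eigenvalues equal $\nu/(2d)$. For large $n$, $\beta$ therefore lies in the span of $\psi_1$ and $\psi_2$, and Theorem \ref{thm:general}(a) applies with $J=k=2$. With $B=2$ and $\delta=1$, it gives the bound $36/n+104/n$. The small eigenvalues alone make $\N(\eta)$ at least of order $\min(d,1/\eta)$, which proves (c).

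\emph{Part (b): reduction.} Let $p,q$ be the fractions of the sample from $G$ at the origin and in the cloud, and let $p',q'$ be those of the sample from $F$. With probability tending to one, all cloud observations in the two samples are distinct, and $|p-1/2|$ and $|p'-\gamma/2|$ are at most $n^{-2/5}=o(\sqrt\mu)$. We work on this event with $n$ large. All asymptotic statements below are uniform on it.

Each estimator in question takes a value $h_0$ at the origin and a common value $h_1$ at the cloud points that are in neither sample. Both sets have mass at least $1/4$, so the loss is at least $(|h_0-b_0|+|h_1-b_1|)^2/8$. It suffices to rule out
\begin{equation}\label{eq:close}
|h_0-b_0|+|h_1-b_1|\le\sqrt\mu/4 ,
\end{equation}
since the loss is then at least $\mu/128=n^{-2/3}/512$. If the positive part of an estimator satisfies (\ref{eq:close}), then both values are positive, and the estimator itself satisfies (\ref{eq:close}).

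\emph{Part (b): the series.} Consider the Gram matrix divided by $n$. Vectors that are supported on one of the two groups and sum to zero are eigenvectors, with eigenvalue $0$ for the origin and $\nu/n$ for the cloud. The former are not used. The Nystr\"om extensions of the latter vanish on the sample from $F$, so their coefficients in (\ref{eq:orig}) are zero.

On vectors that are constant on each group, the matrix acts as $T(p,\nu/n)$, with eigenvalues $t_1>t_2>\nu/n$. The eigenvectors are $(1,y_i)$, where $y_i=2(t_i-p)/q$, and their orthogonality gives $p+qy_1y_2=0$. Scaled to equal $1$ at the origin, the $i$th Nystr\"om extension takes the value
\[
y_i'=\frac{p/2+q(1/4+\mu)y_i}{t_i}=\frac12+\frac{q\mu y_i}{t_i}=y_i\Big(1-\frac\nu{nt_i}\Big)
\]
at the cloud points outside the sample from $G$. Hence $y_1'$ and $y_1$ are both $1/2+O(\mu)$, and $y_2=-p/(qy_1)=-2+o(\sqrt\mu)$. Since $\nu/(nt_2)\sim15\sqrt\mu$, we get $y_2'=-2+30\sqrt\mu+o(\sqrt\mu)$. The averages of the two extensions over the sample from $F$ are
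\[
p'+q'y_1'>0\qquad\text{and}\qquad p'+q'y_2'=\tfrac{13}2\gamma\sqrt\mu+o(\sqrt\mu)>0 .
\]
Thus $(h_0,h_1)$ is a nonnegative combination of $(1,y_1')$ and $(1,y_2')$, and so $h_1-y_1'h_0\le0$. On the other hand, $b_1-y_1'b_0=\gamma\sqrt\mu+O(\mu)\ge\sqrt\mu$. As $0<y_1'<1$, this contradicts (\ref{eq:close}).

\emph{Part (b): KuLSIF.} Write (\ref{eq:kulsif}) in the coordinates (\ref{eq:feat}), and minimize over the coefficients of the $\mathbf e_u$, each of which affects at most one observation. Up to a constant, what remains is
\[
\tfrac12\{ph_0^2+q(1-\zeta)h_1^2\}-p'h_0-q'h_1+\tfrac\eta2\{h_0^2+\Delta^2/\mu\},\qquad\zeta=\frac\nu{n\eta+\nu},\quad\Delta=h_1-\frac{h_0}2 .
\]
The minimizer satisfies
\[
ph_0-p'=\eta\Big(\frac\Delta{2\mu}-h_0\Big),\qquad q\zeta h_1=qh_1-q'+\frac{\eta\Delta}\mu .
\]
Suppose that (\ref{eq:close}) holds. Then $\Delta\ge\sqrt\mu$, both $|ph_0-p'|$ and $|qh_1-q'|$ are at most $\sqrt\mu/4$, and $qh_1\ge1/4$. Since $h_0\le2\le\Delta/(6\mu)$, the first equation gives $\eta\Delta/\mu\le3\sqrt\mu/4$, and hence $\eta\le3\mu/4$. The second equation then gives $\zeta\le4\sqrt\mu$. But $\eta\le3\mu/4$ implies $\zeta\ge\nu/(3n\mu/4+\nu)\sim8\sqrt\mu$, a contradiction.
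\end{proof}

\vspace{2mm}
\noindent\textbf{Corrected Likelihood Estimator}

\begin{proof}[Proof of (\ref{eq:lik})]
Condition on the first $m$ pairs. Let $P_\x$ and $P_\theta$ be the orthogonal projections of $L^2(G\times\pi)$ that project onto $\widehat V_J^\x$ in the first variable and onto $\widehat V_I^\theta$ in the second. They commute, and their product is the projection onto the tensor product space. By (\ref{eq:or2}), the conditional risk is at most
\[
sIJ+\|\L-P_\x P_\theta\L\|^2\le sIJ+\|\L-P_\x\L\|^2+\|\L-P_\theta\L\|^2,
\]
with norms in $L^2(G\times\pi)$. Apply (\ref{eq:dist}) to $\L(\cdot\,;\theta)$ for each $\theta$, integrate over $\theta$, and use Lemma \ref{lem:Q}. This gives $\E\|\L-P_\x\L\|^2\le c_\x\Lambda_J^\x$. Exchanging the two variables gives $\E\|\L-P_\theta\L\|^2\le c_\theta\Lambda_I^\theta$.
\end{proof}

\end{document}
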